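\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\ov}{\bar v}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\proj}{proj}

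\title{Generic Well-Posedness of Stochastic Constraint and Variational Systems via a Sharp Sard Theorem for Expected-Integral Multifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that stochastic constraint and variational systems with semialgebraic, or globally subanalytic, data are well posed at all of their solutions for almost every right-hand side. The integrand may be set-valued and discontinuous, no qualification condition is imposed, and the probability density need not be definable in any o-minimal structure. The main result is a Sard theorem for the metric regularity of expected-integral multifunctions, with the optimal order of smoothness of the density. For stochastic variational inequalities and stationarity systems this order is zero: every continuous density yields, generically, locally unique solutions that depend smoothly on the perturbation and on the density. The proofs rest on a Whitney stratification for parametric integrals that serves all densities at once.
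\end{abstract}

\section{Introduction}\label{sec:intro}

Feasibility, equilibrium, and optimality under uncertainty are commonly expressed by inclusions
\begin{equation}\label{system}
v\in F_p(x):=\E^p_\Phi(x)+G(x),\qquad \E^p_\Phi(x):=\int_T\Phi_t(x)\,p(t)\,dt,
\end{equation}
where $\Phi_t,G\colon\R^n\tto\R^m$ are multifunctions and $p$ is a probability density. The basic question of sensitivity analysis is whether such a system is \emph{well posed}, in the sense that $F_p$ is metrically regular or has a single-valued Lipschitzian local inverse.

For deterministic systems there are two complementary answers. The \emph{coderivative criterion} \cite{m93,rw} decides well-posedness at a given solution. \emph{Sard-type theorems} show that it is typical. Ioffe \cite{i07,i08} proved that a tame, or Whitney stratifiable, multifunction is metrically regular at all solutions for almost every right-hand side. Drusvyatskiy, Ioffe, and Lewis \cite{dil} upgraded this to smooth local invertibility for semialgebraic mappings with small graphs.

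Mordukhovich and P\'erez-Aros \cite{mp21,mp} carried the first answer over to \eqref{system}. They derived coderivative Leibniz rules and, under qualification conditions, sufficient conditions for well-posedness. Their rules require Lipschitzian behavior of the integrand, which excludes the jumps of subdifferential mappings. The restriction is intrinsic. For the \emph{quantile equation}
\begin{equation}\label{quantile}
T=[0,1],\qquad\Phi_t(x)=\partial_x\max\{x-t,0\},\qquad G\equiv\{0\},
\end{equation}
the coderivative of $\Phi_t$ at $x$ vanishes for a.e.\ $t$, although $F_p$ is the distribution function and has derivative $p(x)$.

The same example shows why the second answer does not carry over directly: \emph{expectation destroys tameness}. The data in \eqref{quantile} are polyhedral, while $F_p$ is an arbitrary absolutely continuous distribution function. The closest earlier work we know is due to Bolte, Le, and Pauwels \cite{blp}. They proved the definability of set-valued integrals, and deduced a Sard property of risk functions, when the \emph{density itself} is subanalytic. Beyond that case, differentiability or strong convexity has been obtained for special models under structural or nondegeneracy hypotheses \cite{schultz,uryasev}, and well-posedness is a standing assumption in the asymptotic theory of stochastic generalized equations \cite{ddj,kr}.

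Our \emph{main goal} is to prove that \eqref{system} is generically well posed when $\Phi$ and $G$ are tame and the density is only required to have a certain number of derivatives. That number is an integer $k_0\in\{0,\ldots,n-1\}$ determined by $\Phi$ and $G$, which we call the \emph{index}. In particular, it is bounded independently of the dimension of the random vector. We obtain three principal results.
\begin{itemize}
\item If $p\in\Cc^{k_0}$, then for almost every $v$ the mapping $F_p$ is metrically regular at \emph{every} solution of \eqref{system} (Theorem~\ref{thm:sard}).
\item The order $k_0$ is \emph{optimal} in all dimensions and for all values of the index (Theorem~\ref{thm:sharp}).
\item Stochastic variational inequalities and stationarity systems have index zero. For \emph{every continuous density} and almost every $v$, each of their solutions is locally unique and is a $\Cc^1$ function of $(v,p)$ (Theorem~\ref{thm:strong} and Corollary~\ref{cor:vs}).
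\end{itemize}
These statements concern typical right-hand sides. Deciding well-posedness for a prescribed $v$ remains the task of pointbased criteria such as those in \cite{mp}.

The proof has two parts. First, we stratify the $\mathrm L^1$-closure of a tame family of integrands \emph{before} integrating. The Whitney condition is established in the weak$^*$ topology of measures, and so it survives integration against any continuous function. Second, we show that the coderivative of $F_p$ is governed by a single tame family of selections with at most $m+k_0$ parameters.

We proceed in the following order. Section~\ref{sec:prelim} collects the background and the standing assumptions. Section~\ref{sec:strat} constructs the stratification. Section~\ref{sec:sard} derives a stratified coderivative Leibniz rule, the Sard theorem, and its sharpness. Section~\ref{sec:systems} treats stochastic constraint and variational systems, and Section~\ref{sec:appl} gives applications to tilt stability and sample average approximation.

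\section{Preliminaries from variational analysis, tame geometry, and set-valued integration}\label{sec:prelim}

This section fixes the terminology and states the known results used below. We write $\B$ for the closed unit ball, $|S|$ for the Lebesgue measure of $S$, and $\mathcal H^\alpha$ for the Hausdorff measure. Unless specified otherwise, `a.e.' refers to the Lebesgue measure.

\subsection{Generalized differentiation and well-posedness}

Let $\widehat N(\cdot;\Omega)$ and $N(\cdot;\Omega)$ be the regular and limiting normal cones to a set $\Omega$, and let $\partial$ be the limiting subdifferential \cite{rw}. If a curve $\gamma\colon(-\ve,\ve)\to\Omega$ is differentiable at $0$, then
\begin{equation}\label{curve}
\widehat N\big(\gamma(0);\Omega\big)\perp\dot\gamma(0).
\end{equation}
The \emph{coderivative} of $F\colon\R^n\tto\R^m$ at $(x,v)\in\gph F$ is
\[
D^*F(x,v)(y^*):=\big\{x^*\;\big|\;(x^*,-y^*)\in N\big((x,v);\gph F\big)\big\}.
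\]
The mapping $F$ is \emph{metrically regular} around $(x,v)$ if, for some $\kappa$, we have $\dist(x';F^{-1}(v'))\le\kappa\dist(v';F(x'))$ for all $(x',v')$ near $(x,v)$. This is equivalent to the \emph{Lipschitz-like} property of $F^{-1}$ around $(v,x)$. For closed-graph mappings, the coderivative criterion \cite{m93}, \cite[Theorem~9.43]{rw} says that metric regularity holds, with exact bound at most $\kappa$, if and only if
\begin{equation}\label{criterion}
\|y^*\|\le\kappa\|x^*\|\quad\text{whenever }x^*\in D^*F(x,v)(y^*).
\end{equation}
We call $v$ a \emph{critical value} of $F$ if metric regularity fails around $(x,v)$ for some $x\in F^{-1}(v)$.

For a $\Cc^r$ mapping from a $j$-dimensional manifold to $\R^m$, the critical values are the images of the points where the differential is not onto. If $j\ge m$, the Sard--Federer theorem \cite[3.4.3]{federer} asserts that they form a null set for
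\begin{equation}\label{federer}
\mathcal H^{\,m-1+(j-m+1)/r}.
\end{equation}
If $j<m$, they form a set of $\sigma$-finite $\mathcal H^{m-1}$-measure.

\subsection{Tame sets and mappings}

A set or mapping is called \emph{tame} if it is globally subanalytic, and \emph{definable} if it is definable in the larger o-minimal structure $\R_{\rm an,exp}$. Semialgebraic objects and analytic functions restricted to compact cubes are tame.

We freely use the following properties of both classes \cite{vdd,vdm}. They are closed under first-order definitions and admit definable choice and $\Cc^r$ cell decomposition. Dimension is additive along fibers of constant dimension, and $\dim(\cl S\setminus S)<\dim S$ for $S\ne\emptyset$. A definable subset of $\R^j$ is null if and only if it has empty interior, which means that its dimension is less than $j$. In a definable family of univariate functions, the number of intervals of monotonicity is uniformly bounded. Hence a uniformly bounded such family has uniformly bounded total variation.

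Throughout, $T:=[0,1]^d$ with $d\ge1$, and $\Cc^k(T)$ consists of the restrictions to $T$ of $\Cc^k$ functions on $\R^d$. The space $\Cc(T)=\Cc^0(T)$ carries the supremum norm. We need three deeper facts.
\begin{itemize}
\item[\bf(T1)] \emph{Integration} \cite{clr,cm}. If $f\colon B\times T\to\R$ is tame and bounded, then $b\mapsto\int_Tf(b,t)\,dt$ is definable.
\item[\bf(T2)] \emph{Hausdorff limits} \cite{ls}. All Hausdorff limits of a tame family of nonempty compact subsets of a cube belong to one tame family.
\item[\bf(T3)] \emph{Strict triangulation} \cite{pawlucki}. For every compact definable set $\Omega\subset\R^D$ and every $r\in\N$ there are a finite simplicial complex in $\R^D$ and a definable homeomorphism $H$ of its polyhedron onto $\Omega$ such that $H$ has a $\Cc^r$ extension to a neighborhood of the polyhedron and is a $\Cc^r$ embedding on the relative interior of each simplex.
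\end{itemize}

\subsection{Expected-integral multifunctions and their index}

A \emph{density} is a nonnegative function $p$ on $T$ with integral one. The Aumann integral $\E^p_\Phi(x)$ in \eqref{system} consists of the vectors $\int_Ty(t)p(t)\,dt$, where $y$ runs over the measurable selections of $t\mapsto\Phi_t(x)$. Our \emph{standing assumptions} are the following.
\begin{itemize}
\item[\bf(A1)] $G\colon\R^n\tto\R^m$ is tame and has a nonempty closed graph.
\item[\bf(A2)] $\Phi\colon T\times\R^n\tto\R^m$ is tame with nonempty values, each $\Phi_t$ has a closed graph, and for every $R>0$ there is $\beta_R$ such that $\Phi_t(x)\subset\beta_R\B$ whenever $t\in T$ and $\|x\|\le R$.
\end{itemize}
By \cite{aumann}, the set $\E^p_\Phi(x)$ is compact and convex and does not change when $\Phi$ is replaced by $\co\Phi$. The latter also satisfies (A2), so in the proofs \emph{we take $\Phi$ to be convex-valued}. Fatou's lemma applied to support functions shows that $\E^p_\Phi$ has a closed graph. Since it is locally bounded, $F_p$ has a closed graph as well.

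Let $L(x)$ be the smallest linear subspace of $\R^m$ that contains $\Phi_t(x)-\Phi_t(x)$ for a.e.\ $t\in T$. We call it the \emph{direction space} of $\Phi$ at $x$. The mapping $L$ is tame, because $e\perp L(x)$ means that the tame set of those $t$ for which $\la e,\cdot\ra$ is nonconstant on $\Phi_t(x)$ has empty interior.

\begin{definition}\label{def:index}
The \emph{size} and the \emph{index} of the pair $(\Phi,G)$ are
\[
s:=\dim\gph(G+L)\qquad\text{and}\qquad k_0:=\max\big\{0,\min\{n-1,\,s-m\}\big\}.
\]
\end{definition}

Neither number depends on the density or changes under convexification of $\Phi$.

\begin{remark}
Distributions with unbounded support fit this framework. Let $\Psi\colon\R^d\times\R^n\tto\R^m$ satisfy (A2) with the bound $\beta_R(1+\|\xi\|^2)^j$, $j\in\N$, in place of $\beta_R$. Let $\rho\in\Cc^k(\R^d)$ be a probability density whose derivatives of orders $0,\ldots,k$ decay faster than every power, for example a Gaussian one. Substitute $\xi_i=(1-t_i)^{-1}-t_i^{-1}$ and put
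\[
\Phi_t:=(1+\|\xi\|^2)^{-j}\Psi_\xi,\qquad p(t):=(1+\|\xi\|^2)^j\rho(\xi)\det\nabla\xi(t),
\]
both extended by zero to the boundary of $T$. After normalization by reciprocal constants, $\Phi$ satisfies (A2), $p\in\Cc^k(T)$ is a density, and the integral is unchanged.
\end{remark}

\section{Stratification of parametric integrals}\label{sec:strat}

This section deals with single-valued, possibly discontinuous, integrands. We fix a nonempty bounded tame set $A\subset\R^l$ and a bounded tame mapping $\phi\colon A\times T\to\R^m$, and write $\phi_a:=\phi(a,\cdot)$. The aim is a Whitney stratification for $a\mapsto\int_T\phi_ap\,dt$ that does not depend on $p$. The first step is to identify the limits of the functions $\phi_a$.

\begin{lemma}\label{lem:limits}
The closure $\mathcal K$ of $\{\phi_a\mid a\in A\}$ in $\mathrm L^1(T,\R^m)$ is compact, and there is a bounded tame mapping $\chi\colon B\times T\to\R^m$ with $\mathcal K\subset\{\chi_b\mid b\in B\}$.
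\end{lemma}

\begin{proof}
Arguing componentwise and rescaling, suppose that $m=1$ and $0\le\phi\le1$. Let $S_a$ be the closure of $\{(t,\alpha)\mid0\le\alpha\le\phi_a(t)\}$; taking the closure adds only a null set. There is a constant $K$ such that
\begin{equation}\label{tube}
\big|\big(S_a+[-\ve,\ve]^{d+1}\big)\setminus S_a\big|\le K\ve\quad\text{for all }a\in A,\ \ve\in(0,1).
\end{equation}
Indeed, enlarge $S_a$ in one coordinate direction at a time. The intermediate sets form tame families in $(a,\ve)$, so they meet each line parallel to an axis in a uniformly bounded number of intervals. Each interval gains a length of at most $2\ve$, and Fubini's theorem gives \eqref{tube}.

Every sequence $S_{a_\nu}$ has a subsequence converging in the Hausdorff metric to a compact set $S$. Along it, $|S\setminus S_{a_\nu}|\to0$ by \eqref{tube}, and $|S_{a_\nu}\setminus S|\to0$ because $|S+\ve\B|\downarrow|S|$. Hence $\phi_{a_\nu}$ converges in $\mathrm L^1$ to the function $t\mapsto|\{\alpha\mid(t,\alpha)\in S\}|$. By (T2) the sets $S$ lie in a tame family. Their vertical sections consist of boundedly many intervals with tame endpoints, so these functions lie in a bounded tame family.
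\end{proof}

Next we realize the closure as a finite-dimensional set. Put $e_\eta(t):=\exp\la\eta,t\ra$ for $\eta,t\in T$, which is a tame function of $(\eta,t)$. The Laplace transform of a nonzero finite signed measure on $T$ is a nonzero analytic function. Consequently,
\begin{equation}\label{dense}
\text{the span of }\{e_\eta\mid\eta\in T\cap\mathbb Q^d\}\text{ is dense in }\Cc(T).
\end{equation}
The dimension count in the following proof is the one used by Sontag \cite{sontag} for parameter identification.

\begin{lemma}\label{lem:model}
There are a compact definable set $C\subset\R^l\times\R^{l'}$, a definable mapping $\iota\colon A\to C$ of the form $\iota(a)=(a,\zeta(a))$ with dense image, and a bounded definable mapping $\psi\colon C\times T\to\R^m$ such that:
\begin{itemize}
\item[\bf(i)] $c\mapsto\psi_c$ is continuous from $C$ to $\mathrm L^1$, and $\psi_{\iota(a)}=\phi_a$ a.e.\ for each $a\in A$.
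\item[\bf(ii)] The functions $(c,c')\mapsto\|\psi_c-\psi_{c'}\|_1$ and $(c,\eta)\mapsto\int_T\psi_ce_\eta\,dt$ are definable.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\chi$ from Lemma~\ref{lem:limits}. By (T1), both $\|\chi_b-\chi_{b'}\|_1$ and $\widehat\chi_b(\eta):=\int_T\chi_be_\eta\,dt$ are definable. If $\|\chi_b-\chi_{b'}\|_1>0$, then analyticity shows that $\{\eta\in T\mid\widehat\chi_b(\eta)=\widehat\chi_{b'}(\eta)\}$ has dimension at most $d-1$. Let $J:=2\dim B+1$. The tuples $(\eta_1,\ldots,\eta_J)\in T^J$ that fail to separate some such pair form a set of dimension at most $2\dim B+J(d-1)<Jd$.

Choose a tuple outside this set. The continuous linear mapping $Qf:=(\int_Tfe_{\eta_i}\,dt)_{i\le J}$ is then injective on $\{\chi_b\}\subset\mathrm L^1$, so it maps the compact set $\mathcal K$ homeomorphically onto its image. Define $\iota(a):=(a,Q\phi_a)$ and $C:=\cl\iota(A)\subset\cl A\times Q\mathcal K$. For $c=(a,\zeta)\in C$, choose $b(c)\in B$ definably with $Q\chi_{b(c)}=\zeta$, and put $\psi_c:=\chi_{b(c)}$. As an element of $\mathrm L^1$ this is $(Q|_{\mathcal K})^{-1}\zeta$, and both assertions follow.
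\end{proof}

For $p\in\Cc(T)$, not necessarily a density, write
\[
I_p(c):=\int_T\psi_c(t)\,p(t)\,dt.
\]
The next lemma shows that $I_p$ gains one derivative over $p$ outside a small set that is independent of $p$. Differentiable triangulations were previously used to integrate over tame sets in \cite{os}.

\begin{lemma}\label{lem:smooth}
Let $U\subset\R^j$ be bounded, open, and definable. Let $\psi\colon U\times T\to\R^m$ be bounded and definable with $c\mapsto\psi_c$ continuous in $\mathrm L^1$, and let $k\ge0$. Then there is a dense open definable set $U'\subset U$ such that $I_p\in\Cc^{i+1}(U')$ whenever $0\le i\le k$ and $p\in\Cc^i(T)$.
\end{lemma}

\begin{proof}
We may suppose that $m=1$ and, after adding a constant, that $\psi>0$. Put $D:=j+d+1$ and $r:=k+D+2$. Let $\Omega\subset\R^D$ be the closure of $\{(c,t,\alpha)\mid c\in U,\ t\in T,\ 0<\alpha<\psi_c(t)\}$. Take $H$ from (T3), and denote its $c$- and $t$-components by $f$ and $g$. The critical values of the restrictions of $f$ to the open simplices of all dimensions form a definable null set. Let $U'$ be the complement in $U$ of its closure.

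Let $\varrho\in\Cc^\infty_c(U)$, and suppose first that $p$ is smooth. Let $\omega$ be the contraction of the volume form of $\R^D$ with $\partial/\partial c_1$. The Jacobian of $H$ has constant sign inside each $D$-simplex $\Delta$. Changing variables and applying Stokes' theorem, we get
\[
\int_UI_p\,\partial_1\varrho\,dc=\int_\Omega d(\varrho p\,\omega)=\sum_\Delta\pm\int_{\partial\Delta}H^*(\varrho p\,\omega).
\]
Thus there are $\Cc^{r-1}$ functions $\rho_\sigma$ on the $(D-1)$-simplices $\sigma$, independent of $p$ and $\varrho$, such that
\begin{equation}\label{stokes}
\int_UI_p\,\partial_1\varrho\,dc=\sum_\sigma\int_\sigma(\varrho\circ f)(p\circ g)\rho_\sigma\,d\mathcal H^{D-1}.
\end{equation}
By uniform approximation, \eqref{stokes} holds for every $p\in\Cc(T)$.

Now fix $p\in\Cc^i(T)$, $c_0\in U'$, and $u\in\sigma\cap f^{-1}(c_0)$. Let $b_1,\ldots,b_e$ be the barycentric coordinates of $\sigma$ that vanish at $u$. The restriction of $f$ to the face $\{b_1=\cdots=b_e=0\}$ is a submersion at $u$. Hence $(f,b_1,\ldots,b_e)$ can be completed to a $\Cc^r$ chart of the affine hull of $\sigma$ around $u$. In this chart, $\sigma$ is locally $\R^j\times\R^e_+\times\R^{e'}$ and $f$ is the first projection.

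Cover the compact set $\sigma\cap f^{-1}(c_0)$ by finitely many such charts and take a subordinate smooth partition of unity on a neighborhood of this set. If $\varrho$ is supported sufficiently close to $c_0$, the right-hand side of \eqref{stokes} becomes a finite sum of terms
\[
\int\varrho(c)\Big(\int_{\R^e_+\times\R^{e'}}\Gamma(c,u')\,du'\Big)dc
\]
with compactly supported $\Cc^i$ functions $\Gamma$ independent of $\varrho$. Therefore the distributional derivative $\partial_1I_p$ is of class $\Cc^i$ near $c_0$, and the same holds for the other partial derivatives. Since $I_p$ is continuous, it is of class $\Cc^{i+1}$ there.
\end{proof}

We also need a standard o-minimal fact on interchanging limits and derivatives; cf.\ \cite{loi,schechtman}.

\begin{lemma}\label{lem:wing}
Let $V\subset\R^j$ be an open box, and let $f\colon V\times(0,1)\to\R$ be definable with $f(\xi,\delta)\to0$ as $\delta\downarrow0$ for each $\xi$. Then, for a.e.\ $\xi\in V$, the derivative $\partial_1f(\xi,\delta)$ exists for small $\delta$ and tends to zero.
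\end{lemma}

\begin{proof}
By cell decomposition, a.e.\ $\xi$ has a neighborhood $V'$ such that $f$ is $\Cc^1$ on $V'\times(0,\delta_0)$ for some $\delta_0>0$. By monotonicity, $\partial_1f(\xi,\delta)$ has a limit in $[-\infty,\infty]$. Suppose that the limit is positive on a set of positive measure. Then for some $\alpha>0$ the definable set $\{\xi\mid\partial_1f(\xi,\delta)>\alpha\text{ for all }\delta<\alpha\}$ has positive measure and so contains a box. The mean value theorem contradicts $f(\cdot,\delta)\to0$ on that box. Negative limits are excluded in the same way.
\end{proof}

We can now prove the main result of this section. Given a partition of $C$ into manifolds, called \emph{strata}, we denote by $\Tan(c)$ the tangent space at $c$ to the stratum containing $c$, and by $dI_p(c)$ the differential along this stratum.

\begin{theorem}\label{thm:strat}
Let $C,\iota,\psi$ be as in Lemma~{\rm\ref{lem:model}}, let $\mathcal P$ be a finite definable partition of $A$, and let $k\ge0$. Then $\dim C=\dim A$, and $C$ has a finite partition into definable $\Cc^{k+1}$ manifolds with the following properties.
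\begin{itemize}
\item[\bf(i)] Every stratum that meets $\iota(A)$ lies in $\iota(P)$ for some $P\in\mathcal P$. The strata of dimension $\dim A$ are open in $C$ and lie in $\iota(A)$.
\item[\bf(ii)] If $0\le i\le k$ and $p\in\Cc^i(T)$, then $I_p$ is of class $\Cc^{i+1}$ on every stratum.
\item[\bf(iii)] If $c_\nu\to c$ in $C$ and $h\in\Tan(c)$, then there are $h_\nu\in\Tan(c_\nu)$ such that $h_\nu\to h$ and
\[
dI_{p_\nu}(c_\nu)h_\nu\to dI_p(c)h\quad\text{whenever }p_\nu\to p\text{ in }\Cc(T).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $\iota$ is a definable injection with dense image, we have $\dim C=\dim A>\dim(C\setminus\iota(A))$.

On a manifold where (ii) holds, consider the linear operator
\[
\lambda_{c,h}\colon\Cc(T)\to\R^m,\qquad\lambda_{c,h}(p):=dI_p(c)h.
\]
It is a pointwise limit of bounded operators, namely difference quotients, and so is bounded by the Banach--Steinhaus theorem. By the same theorem, it suffices to prove (iii) for constant sequences $p_\nu=p$. Moreover,
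\begin{equation}\label{speed}
\|\lambda_{c,h}\|\le\Lambda(c,h):=\liminf_{\tau\downarrow0,\ h'\to h}\frac{\|\psi_{c+\tau h'}-\psi_c\|_1}{\tau},
\end{equation}
where $c+\tau h'$ is restricted to the manifold. The function $\Lambda$, with values in $[0,\infty]$, is definable by Lemma~\ref{lem:model}(ii). So is $(c,h,\eta)\mapsto\lambda_{c,h}(e_\eta)$.

\emph{Step 1: the induction.} Suppose that $C_j\subset C$ is closed and definable with $\dim C_j\le j$, and that $W:=C\setminus C_j$ has been stratified so that (i)--(iii) hold at its points. We start with $j=\dim C$ and $C_j=C$.

Decompose $C_j$ into $\Cc^{k+1}$ cells compatible with the sets $\iota(P)$. From each $j$-dimensional cell remove the closures of the other cells, and then the exceptional set of Lemma~\ref{lem:smooth} applied in the coordinates of the cell. Only a set of dimension less than $j$ is lost. Each remaining manifold $M$ is open in $C_j$, satisfies (i) and (ii), and has a definable $\Cc^{k+1}$ parametrization $\gamma$ by an open subset of $\R^j$.

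Call $c=\gamma(\xi)$ \emph{good} if for each coordinate vector $h=\partial_i\gamma(\xi)$ there is $K>0$ with the following property: for every $\ve>0$, each $c'\in W$ sufficiently close to $c$ admits $h'\in\Tan(c')$ with
\begin{equation}\label{good}
\|h'-h\|<\ve,\qquad\Lambda(c',h')\le K,\qquad\sup_{\eta\in T}\|\lambda_{c',h'}(e_\eta)-\lambda_{c,h}(e_\eta)\|<\ve.
\end{equation}
The set of good points is definable.

Property (iii) holds at each good point $c$. Indeed, by linearity it suffices to treat $h=\partial_i\gamma(\xi)$. A sequence converging to $c$ eventually lies in $M\cup W$. For its terms in $M$, take the $i$th coordinate vector. For its terms in $W$, use \eqref{good} with $\ve$ tending to zero slowly. The resulting operators have norms at most $K$ by \eqref{speed} and converge on each $e_\eta$, so they converge on all of $\Cc(T)$ by \eqref{dense}.

It remains to show that the points of $M$ that are not good form a set of dimension less than $j$. We then take the interiors in the manifolds $M$ of the sets of good points as new strata, and let $C_{j-1}$ be the rest of $C_j$.

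\emph{Step 2: a family of wings.} Suppose the contrary. Then $j\ge1$, and the defining property of good points fails for one coordinate, say the first, at all $\xi$ in a bounded open box $V$. Definable choice yields definable mappings $\ve(\xi,K)>0$ and $w(\xi,K,\delta)\in W$, for $\xi\in V$, $K>0$, and $\delta\in(0,1)$, such that $\|w(\xi,K,\delta)-\gamma(\xi)\|<\delta$ and
\begin{equation}\label{bad}
\text{no }h'\text{ satisfies \eqref{good} for }c=\gamma(\xi),\ h=\partial_1\gamma(\xi),\ c'=w(\xi,K,\delta),\ \ve=\ve(\xi,K).
\end{equation}

The functions $\xi_1\mapsto\psi(w(\xi,K,\delta),t)$ form a bounded definable family with parameters $(\xi_2,\ldots,\xi_j,K,\delta,t)$. Hence their total variations have a common bound. A function $f$ of bounded variation on an interval satisfies $\int\|f(\xi_1+\tau)-f(\xi_1)\|\,d\xi_1\le\tau\operatorname{Var}f$ for $\tau>0$. Writing $\xi^\tau:=\xi+(\tau,0,\ldots,0)$, we obtain from Fubini's theorem a constant $K_1$, \emph{independent of $K$, $\delta$, and $\tau$}, such that
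\[
\int_{\{\xi\in V\,\mid\,\xi^\tau\in V\}}\frac{\|\psi_{w(\xi^\tau,K,\delta)}-\psi_{w(\xi,K,\delta)}\|_1}{\tau}\,d\xi\le K_1.
\]
For fixed $(K,\delta)$ and a.e.\ $\xi$, the mapping $w(\cdot,K,\delta)$ is $\Cc^1$ near $\xi$ and takes its values there in a single stratum. Fatou's lemma therefore gives
\begin{equation}\label{average}
\int_V\Lambda\big(w(\xi,K,\delta),\partial_1w(\xi,K,\delta)\big)\,d\xi\le K_1\quad\text{for all }K\text{ and }\delta.
\end{equation}

\emph{Step 3: the contradiction.} Fix $K>K_1/|V|$, and put $c_\nu(\xi):=w(\xi,K,1/\nu)$ and $h_\nu(\xi):=\partial_1c_\nu(\xi)$. By \eqref{average} and Fatou's lemma, $\liminf_\nu\Lambda(c_\nu,h_\nu)<K$ on a set of positive measure. Apply Lemma~\ref{lem:wing} to the components of $w-\gamma$ and of $I_{e_\eta}\circ w-I_{e_\eta}\circ\gamma$ for rational $\eta$. For a.e.\ $\xi$, with $c=\gamma(\xi)$ and $h=\partial_1\gamma(\xi)$, we get
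\[
h_\nu\to h\quad\text{and}\quad\lambda_{c_\nu,h_\nu}(e_\eta)\to\lambda_{c,h}(e_\eta)\ \text{ for all }\eta\in T\cap\mathbb Q^d.
\]
Choose $\xi$ with all these properties, and pass to a subsequence along which $\Lambda(c_\nu,h_\nu)\le K$. By \eqref{dense} and \eqref{speed}, the operators $\lambda_{c_\nu,h_\nu}$ converge to $\lambda_{c,h}$ uniformly on compact subsets of $\Cc(T)$, in particular on $\{e_\eta\mid\eta\in T\}$. Thus $h_\nu$ satisfies \eqref{good} for large $\nu$, contrary to \eqref{bad}.
\end{proof}

Steps 2 and 3 follow the pattern of Whitney's wing argument in its o-minimal form \cite{loi}. The additional estimate \eqref{average} is what allows $p$ to be merely continuous. We record a consequence for the original parameter set.

\begin{corollary}\label{cor:cells}
The set $A$ has a finite partition into definable $\Cc^1$ cells on each of which $a\mapsto\int_T\phi_ap\,dt$ is of class $\Cc^1$ for every $p\in\Cc(T)$.
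\end{corollary}

\begin{proof}
Take cells on which $\iota$ is $\Cc^1$ and has values in one stratum.
\end{proof}

\section{Sard theorem for expected-integral multifunctions}\label{sec:sard}

Here we return to the set-valued system \eqref{system}. The first subsection describes the coderivative of $F_p$ through a tame family of selections of small dimension. The second one deduces generic metric regularity and shows that the smoothness requirement is optimal.

\subsection{A stratified coderivative Leibniz rule}

The following notion is used for all our dimension counts. A tame mapping $H\colon\R^q\tto\R^q$ is called \emph{conormal} if every tame $\Cc^1$ curve $\gamma$ in $\R^q$ satisfies
\[
\dot\gamma(\tau)\perp H(\gamma(\tau))-H(\gamma(\tau))\quad\text{for a.e. }\tau.
\]
For semialgebraic subdifferentials the dimension bound below is known; see \cite{dil} and the references there.

\begin{lemma}\label{lem:conormal}
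The following assertions hold.
\begin{itemize}
\item[\bf(i)] A conormal mapping $H\colon\R^q\tto\R^q$ satisfies $\dim\gph H\le q$.
\item[\bf(ii)] Tame single-valued mappings, tame monotone mappings, and the limiting and Clarke subdifferentials of tame l.s.c.\ functions are conormal. Sums of conormal mappings are conormal.
\item[\bf(iii)] If $\Psi\colon T\times\R^q\tto\R^q$ is tame and each $\Psi_t$ is conormal, then the direction space of $\Psi$ is a conormal mapping.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a $\Cc^1$ cell of $\gph H$, and let $M\subset\R^q$ be its projection. Fubini's theorem along the coordinate lines of $M$ gives a point $x\in M$ at which $H(x)-H(x)$ is orthogonal to $M$. The fiber of the cell over $x$ thus has dimension at most $q-\dim M$, and all fibers of a cell have the same dimension.

(ii) Single-valued mappings and sums are clear. If a monotone mapping $H$ were not conormal, then on some interval there would be continuous selections $y_1,y_2$ of $H\circ\gamma$ with $\la y_1-y_2,\dot\gamma\ra\ne0$. Divide $\la y_1(\tau')-y_2(\tau),\gamma(\tau')-\gamma(\tau)\ra\ge0$ by $|\tau'-\tau|$ and let $\tau'\to\tau$ from both sides to get a contradiction. For subdifferentials, the projection formula of \cite{bdls} provides a finite tame stratification of the domain such that differences of subgradients are normal to the strata. Apart from finitely many parameter values, a tame curve stays locally in one stratum or outside the domain.

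(iii) The pairs $(\tau,t)$ for which $\dot\gamma(\tau)$ is not orthogonal to $\Psi_t(\gamma(\tau))-\Psi_t(\gamma(\tau))$ form a tame set whose sections for fixed $t$ are null. Hence its sections for fixed $\tau$ are null for a.e.\ $\tau$, which is the claim.
\end{proof}

For $w\in\R^m$ consider the exposed face
\[
\Phi_t(x,w):=\operatorname{argmax}\big\{\la w,y\ra\;\big|\;y\in\Phi_t(x)\big\}.
\]
Let $y^0_t(x,w)$ be its element of least norm, and let $L(x,w)$ be the direction space of this integrand. Both are tame. We have $L(x,0)=L(x)$ and $L(x,w)\subset L(x)\cap w^\perp$, and we abbreviate $y_t^0(x):=y_t^0(x,0)$. If $w=\proj_{L(x)}u$, then $\la u-w,\cdot\ra$ is constant on $\Phi_t(x)$ for a.e.\ $t$, and so
\begin{equation}\label{faces}
\Phi_t(x,u)=\Phi_t(x,w)\ \text{ for a.e. }t,\qquad L(x,u)=L(x,w).
\end{equation}
Define the tame objects
\begin{align*}
H_x(a)&:=\big\{u\in\R^m\;\big|\;\exists\,g\in G(x)\text{ with }u\in\widehat N(g;G(x)),\ a-g\in L(x,u)\big\},\\
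Z&:=\big\{(x,\proj_{L(x)}u,a)\;\big|\;x\in\R^n,\ a\in\R^m,\ u\in H_x(a),\ \|u\|=1\big\}.
\end{align*}
The next estimate is the source of the exponent $k_0$.

\begin{lemma}\label{lem:dim}
We have $\dim Z\le\min\{n+m-1,\,s\}\le m+k_0$.
\end{lemma}

\begin{proof}
Fix $x$. We claim that every tame $\Cc^1$ curve $a(\cdot)$ satisfies
\begin{equation}\label{isotropic}
H_x(a(\tau))\perp\dot a(\tau)\quad\text{for a.e. }\tau.
\end{equation}
Otherwise, on some interval there are tame $\Cc^1$ curves $u,g$ with $g\in G(x)$, $u\in\widehat N(g;G(x))$, $b:=a-g\in L(x,u)$, and $\la u,\dot a\ra\ne0$. By \eqref{curve}, $\la u,\dot g\ra=0$. The mapping $\Phi_t(x,\cdot)$ is monotone, being the subdifferential of a support function. Hence $L(x,\cdot)$ is conormal by Lemma~\ref{lem:conormal}, and $\la\dot u,b\ra=0$ a.e. Differentiating $\la u,b\ra=0$ gives $\la u,\dot b\ra=0$ a.e. Thus $\la u,\dot a\ra=0$ a.e., a contradiction.

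By \eqref{isotropic} and Lemma~\ref{lem:conormal}(i), $\dim\gph H_x\le m$. The values of $H_x$ are cones, so the part of its graph where $\|u\|=1$ has dimension at most $m-1$. This proves that $\dim Z\le n+m-1$.

For the other bound, fix also $a''\in L(x)^\perp$. By \eqref{isotropic}, the mapping $a'\mapsto\proj_{L(x)}H_x(a'+a'')$ of $L(x)$ into itself is conormal. Its graph therefore has dimension at most $\dim L(x)$, and it is empty unless $a''\in G(x)+L(x)$. Now map both $Z$ and $\gph(G+L)$ to the pairs $(x,a'')$ with $a''=\proj_{L(x)^\perp}a$. Whenever the fiber of $Z$ is nonempty, it has dimension at most $\dim L(x)$, while the corresponding fiber of $\gph(G+L)$ is a translate of $L(x)$. Hence $\dim Z\le s$.
\end{proof}

We also need to represent all points of an integrated face by a tame family of selections that is independent of the density. The lexicographic device is due to Olech \cite{olech}.

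\begin{lemma}\label{lem:select}
There are a compact semialgebraic set $\Theta$ and selections $y_t^\theta(x,w)\in\Phi_t(x,w)$, jointly tame in $(\theta,t,x,w)$, such that for every density $p$ we have
\[
\int_T\Phi_t(x,w)\,p(t)\,dt=\Big\{\int_Ty^\theta_t(x,w)\,p(t)\,dt\;\Big|\;\theta\in\Theta\Big\}.
\]
\end{lemma}

\begin{proof}
Each ordered orthonormal basis of $\R^m$ defines a lexicographic order. Taking supporting hyperplanes successively shows that every extreme point of a compact convex set is its maximum for some such order. A function that is lexicographically nonnegative a.e.\ has a lexicographically nonnegative integral. Thus the maximum of the Aumann integral is the integral of the pointwise maxima. By the Minkowski--Carath\'eodory theorem it suffices to let $\theta$ consist of $m+1$ bases and $m+1$ convex weights, and to let $y_t^\theta(x,w)$ be the corresponding convex combination of the lexicographic maxima of $\Phi_t(x,w)$.
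\end{proof}

The Leibniz rule below requires no Lipschitzian or qualification assumption. The derivative $dI_p(c)h$ in it is the integral of $p$ against a vector measure independent of $p$, which accounts for the moving jumps of the integrand. In \eqref{quantile} the jump at $t=x$ contributes a Dirac mass.

\begin{theorem}\label{thm:leibniz}
Assume {\rm(A1)} and {\rm(A2)}, and fix $R>0$ and $k\ge0$. There are a compact definable set $C$ with $\dim C\le m+k_0$, an $\mathrm L^1$-continuous family $(\psi_c)_{c\in C}$, a finite stratification of $C$ satisfying assertions {\rm(ii)} and {\rm(iii)} of Theorem~{\rm\ref{thm:strat}}, and a linear mapping $\pi$ into $\R^n$ with the following property.

For every continuous density $p$, every $(x,v)\in\gph F_p$ with $\|x\|,\|v\|<R$, every $y^*\ne0$, and every $x^*\in D^*F_p(x,v)(y^*)$, there is $c\in C$ such that
\begin{equation}\label{leibniz}
\pi c=x,\qquad I_p(c)=v,\qquad\la x^*,\pi h\ra=\la y^*,dI_p(c)h\ra\ \text{ for all }h\in\Tan(c).
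\end{equation}
Moreover, the relations \eqref{leibniz} are preserved under limits in $(p,c,x,v,x^*,y^*)$, where $p$ converges uniformly.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Put $R':=R+\beta_R$ and consider the bounded tame sets
\begin{align*}
A&:=\big\{z=(x,w,a)\in Z\;\big|\;\|x\|\le R,\ \|a\|\le R'\big\},\\
\widetilde A&:=\big\{(z,g,\theta)\in A\times R'\B\times\Theta\;\big|\;g\in G(x),\ a-g\in L(x,w)\big\}.
\end{align*}
If $A=\emptyset$, take $C=\emptyset$; Step 2 shows that the assertion is then vacuous.

By Corollary~\ref{cor:cells}, the ambient space of $\widetilde A$ has a $\Cc^1$ cell decomposition compatible with $\widetilde A$ such that
\[
Y_p(z,g,\theta):=g+\int_Ty_t^\theta(x,w)\,p(t)\,dt
\]
is $\Cc^1$ on each cell in $\widetilde A$ for all continuous $p$. Refine it so that the induced decomposition of the $z$-space partitions $A$ into cells on which the orthogonal projector onto $L(x,w)$ is continuous. Call this partition $\mathcal P$. Each cell in $\widetilde A$ projects onto a member of $\mathcal P$ by a $\Cc^1$ submersion.

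Apply Theorem~\ref{thm:strat} to $A$, $\mathcal P$, and $\phi_z(t):=a+y_t^0(x,w)$, and let $\pi$ be the projection onto the $x$-coordinates. The last assertion of the theorem follows from Lemma~\ref{lem:model}(i) and Theorem~\ref{thm:strat}(iii). Since $C$ is compact, it thus suffices to prove \eqref{leibniz} when $(x^*,-y^*)\in\widehat N((x,v);\gph F_p)$.

\emph{Step 2: the point $c$.} Write $v=y+g$ with $y\in\E^p_\Phi(x)$ and $g\in G(x)$. Put $u:=-y^*/\|y^*\|$ and $w:=\proj_{L(x)}u$. Then $u\in\widehat N(v;F_p(x))$. Since $F_p(x)$ contains both $y+G(x)$ and the convex set $\E^p_\Phi(x)+g$, we have $u\in\widehat N(g;G(x))$, and $y$ maximizes $\la u,\cdot\ra$ over $\E^p_\Phi(x)$.

A selection with integral $y$ therefore lies in $\Phi_t(x,u)$ for a.e.\ $t$ with $p(t)>0$. By \eqref{faces} and Lemma~\ref{lem:select}, $v=g+\int_Ty_t^\theta(x,w)p\,dt$ for some $\theta\in\Theta$. Define
\[
a:=v-\int_Ty_t^0(x,w)\,p(t)\,dt.
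\]
Then $a-g\in L(x,w)=L(x,u)$ and $\|a\|,\|g\|\le R'$. Hence $z:=(x,w,a)\in A$ and $(z,g,\theta)\in\widetilde A$. The point $c:=\iota(z)$ satisfies $\pi c=x$ and $I_p(c)=v$.

\emph{Step 3: the tangential identity.} Given $h\in\Tan(c)$, take a $\Cc^1$ curve $c(\tau)$ in the stratum with $c(0)=c$ and $\dot c(0)=h$. By Theorem~\ref{thm:strat}(i), $c(\tau)=\iota(z(\tau))$ for a curve $z(\tau)$ in one cell of $\mathcal P$. This curve is $\Cc^1$, being a linear image of $c(\tau)$. Lift it near $\tau=0$ to a $\Cc^1$ curve $(z(\tau),g(\tau),\theta(\tau))$ through $(z,g,\theta)$ in the cell containing that point.

The curve $v(\tau):=Y_p(z(\tau),g(\tau),\theta(\tau))$ is $\Cc^1$, and it satisfies $v(0)=v$ and $v(\tau)\in F_p(x(\tau))$. By \eqref{curve},
\begin{equation}\label{tangent}
\la x^*,\pi h\ra=\la y^*,\dot v(0)\ra.
\end{equation}
On the other hand,
\[
r(\tau):=v(\tau)-I_p(c(\tau))=g(\tau)-a(\tau)+\int_T\big(y_t^{\theta(\tau)}-y_t^0\big)\big(x(\tau),w(\tau)\big)\,p(t)\,dt
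\]
belongs to $L(x(\tau),w(\tau))$, and $r(0)=0$. These subspaces vary continuously, so $\dot r(0)=\lim r(\tau)/\tau\in L(x,w)=L(x,u)$. This subspace is orthogonal to $y^*$. Thus $\la y^*,\dot v(0)\ra=\la y^*,dI_p(c)h\ra$, and \eqref{tangent} gives \eqref{leibniz}.
\end{proof}

\subsection{Generic metric regularity and its sharpness}

The main result of the paper follows.

\begin{theorem}\label{thm:sard}
Assume {\rm(A1)} and {\rm(A2)}, and let $p\in\Cc^k(T)$ be a density with $k\ge k_0$. Then there is a $\sigma$-compact set $\Sigma\subset\R^m$ with
\begin{equation}\label{size}
\mathcal H^{\,m-1+(k_0+1)/(k+1)}(\Sigma)=0,
\end{equation}
hence Lebesgue null and meager, such that every $\ov\notin\Sigma$ has the following properties.
\begin{itemize}
\item[\bf(i)] $F_p$ is metrically regular around $(\ox,\ov)$ for every $\ox\in F_p^{-1}(\ov)$.
\item[\bf(ii)] For every $R>0$ there are $\kappa,\delta>0$ such that, for each continuous density $p'$ with $\|p'-p\|_\infty<\delta$, the mapping $F_{p'}$ is metrically regular with exact bound at most $\kappa$ around all $(x,v)\in\gph F_{p'}$ with $\|x\|<R$ and $\|v-\ov\|<\delta$.
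\end{itemize}
In particular, if $p$ is of class $\Cc^\infty$, the critical values of $F_p$ have Hausdorff dimension at most $m-1$.
\end{theorem}

\begin{proof}
For $R\in\N$ take $C$ from Theorem~\ref{thm:leibniz}, and let $\Sigma_R$ be the set of critical values of the restrictions of $I_p$ to the strata. It consists of those $v$ for which \eqref{leibniz} has a solution with $x^*=0$ and $\|y^*\|=1$, so it is compact. The restrictions are of class $\Cc^{k+1}$, and the strata have dimension at most $m+k_0$. Thus \eqref{federer} gives \eqref{size} for $\Sigma:=\bigcup_R\Sigma_R$.

It suffices to prove (ii) for integers $R>\|\ov\|$. If it fails, the criterion \eqref{criterion} provides continuous densities $p_\nu\to p$, points $(x_\nu,v_\nu)\in\gph F_{p_\nu}$ with $\|x_\nu\|<R$ and $v_\nu\to\ov$, and vectors
\[
x^*_\nu\in D^*F_{p_\nu}(x_\nu,v_\nu)(y_\nu^*)\quad\text{with }\|y_\nu^*\|=1,\ x^*_\nu\to0.
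\]
Choose $c_\nu\in C$ as in \eqref{leibniz}, and pass to a subsequence with $c_\nu\to c$ and $y^*_\nu\to y^*$. In the limit, $I_p(c)=\ov$ and the unit vector $y^*$ is orthogonal to the range of $dI_p(c)$. Hence $\ov\in\Sigma_R$, a contradiction. The last statement follows by letting $k\to\infty$ in \eqref{size}.
\end{proof}

The order $k_0$ cannot be lowered, even for polyhedral data and a single random variable. The construction adapts the Cantor set examples for the classical Sard theorem \cite{grinberg,whitney}.

\begin{theorem}\label{thm:sharp}
For all $n,m\ge1$ and $0\le k\le n-1$ there is a semialgebraic pair $(\Phi,G)$ of index $k$ satisfying {\rm(A1)} and {\rm(A2)} with $d=1$, and there is a density $p$, such that the critical values of $F_p$ have nonempty interior and:
\begin{itemize}
\item[\bf(i)] $p$ is bounded if $k=0$;
\item[\bf(ii)] $p\in\Cc^{k-1,\alpha}(T)$ for every $\alpha\in(0,1)$ if $k\ge1$.
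\end{itemize}
\end{theorem}

\begin{proof}
Let $j:=k+1$, and define
\[
\Phi_t(x):=\Big(\sum_{i=1}^j2^{i-1}\partial_{x_i}\max\{x_i-t,0\}\Big)\times\{0\}^{m-1}.
\]
Put $G(x):=\{0\}\times\R^{m-1}$ for $x\in\R^j\times\{0\}^{n-j}$, and $G(x):=\emptyset$ otherwise. Then $L\equiv\{0\}$ and $s=m+k$, so the index is $k$. With $P$ denoting the distribution function of $p$, we have
\[
F_p(x)=\Big\{\sum_{i=1}^j2^{i-1}P(x_i)\Big\}\times\R^{m-1}\quad\text{on }\R^j\times\{0\}^{n-j}.
\]

For $k=0$, let $p$ be the normalized characteristic function of a nowhere dense compact subset of $T$ of positive measure. Then $P$ is continuous, has range $[0,1]$, and is locally constant on a dense open set. Hence every point of $[0,1]\times\R^{m-1}$ is a critical value.

For $k\ge1$, put $b:=2^j$ and $K:=\{\sum_{\nu\ge1}\epsilon_\nu b^{-\nu}\mid\epsilon_\nu\in\{0,1\}\}\subset[0,1/(b-1)]$. This null Cantor set has $2^{\nu-1}$ gaps of generation $\nu$, of a common length $\ell_\nu\le b^{-\nu}$. Expansion in base $b$ shows that $\sum_{i=1}^j2^{i-1}K=[0,1]$.

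Let $K'\subset[0,1]$ be the symmetric Cantor set whose gaps of generation $\nu$ have length $\ell'_\nu:=2^{1-\nu}/(\nu(\nu+1))$. Fix a nonnegative $\omega\in\Cc^\infty_c(0,1)$ with integral one. Set $p:=0$ on $K'$ and
\[
p(t):=(b-1)\frac{\ell_\nu}{\ell'_\nu}\,\omega\Big(\frac{t-t_0}{\ell'_\nu}\Big)\quad\text{on each gap }(t_0,t_0+\ell'_\nu).
\]
Then $p$ is a density and $P(K')=(b-1)K$. For $\alpha<1$, the $\Cc^{k-1,\alpha}$ norm of a bump of generation $\nu$ is
\[
O\big(\ell_\nu/(\ell_\nu')^{k+\alpha}\big)=O\big(2^{-(1-\alpha)\nu}\nu^{2(k+\alpha)}\big).
\]
The bumps of one generation have disjoint supports and these bounds are summable, so $p\in\Cc^{k-1,\alpha}$. The gradient of $\sum_i2^{i-1}P(x_i)$ vanishes on $(K')^j$. Therefore every point of $[0,b-1]\times\R^{m-1}$ is a critical value.
\end{proof}

\section{Generic well-posedness of stochastic constraint and variational systems}\label{sec:systems}

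This section applies Theorem~\ref{thm:sard} to the two classes of parametric systems studied in \cite{mp}. With a right-hand side perturbation added, both take the form
\begin{equation}\label{S}
S(x,v):=\big\{z\in\R^q\;\big|\;v\in\E^p_\Phi(x,z)+G(x,z)\big\},\qquad(x,v)\in\R^n\times\R^m,
\end{equation}
where $\Phi$ and $G$ satisfy (A1) and (A2) in the variable $(x,z)$. The mapping $S$ is the inverse of a mapping of type \eqref{system} with values in $\R^{n+m}$, generated by
\begin{equation}\label{augment}
\widetilde\Phi_t(x,z):=\{0\}\times\Phi_t(x,z),\qquad\widetilde G(x,z):=\{x\}\times G(x,z).
\end{equation}
The pair \eqref{augment} has the same size as $(\Phi,G)$.

\subsection{Stochastic constraint systems}

The first consequence holds for arbitrary systems \eqref{S}.

\begin{corollary}\label{cor:cs}
If $p\in\Cc^q(T)$ is a density, then for a.e.\ $(x,v)$ the mapping $S$ is Lipschitz-like around $((x,v),z)$ for every $z\in S(x,v)$.
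\end{corollary}

\begin{proof}
The pair \eqref{augment} has size at most $n+q+m$, hence index at most $q$. Apply Theorem~\ref{thm:sard}(i).
\end{proof}

\begin{example}
Let $K\subset\R^m$ and $\mathcal O\subset\R^n\times\R^q$ be nonempty closed tame sets. Taking $G:=-K$ on $\mathcal O$ and $G:=\emptyset$ elsewhere gives the constraint systems
\[
S(x,v)=\big\{z\;\big|\;\E^p_\Phi(x,z)\cap(K+v)\ne\emptyset,\ (x,z)\in\mathcal O\big\}.
\]
Joint \emph{chance constraints} are included. Given a continuous tame mapping $g$, let $\Phi_t(x,z):=[0,1]$ if $g(t,x,z)\le0$ componentwise, let $\Phi_t(x,z):=\{0\}$ otherwise, and take $K:=\R_+$. The constraint then says that $g(t,x,z)\le0$ holds with probability at least $v$. Corollary~\ref{cor:cs} applies without any convexity or nondegeneracy of $g$, even though the probability function may be discontinuous.
\end{example}

\subsection{Stochastic variational systems}

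When the size does not exceed $m$, continuity of the density suffices and the conclusion is much stronger. The following theorem is the stochastic counterpart of the theorem of \cite{dil} on mappings with small graphs.

\begin{theorem}\label{thm:strong}
Let the system \eqref{system} satisfy {\rm(A1)}, {\rm(A2)}, and $s\le m$, and let $p$ be a continuous density. Then for a.e.\ $\ov\in\R^m$ the set $F_p^{-1}(\ov)$ has finitely many points in every bounded set, and each of its points $\ox$ has the following property.

There are neighborhoods $U$ of $\ox$, $V$ of $\ov$, and $W\subset\Cc(T)$ of $p$, and a continuously Fr\'echet differentiable mapping $\sigma\colon V\times W\to U$, such that
\begin{equation}\label{localization}
F_{p'}^{-1}(v)\cap U=\{\sigma(v,p')\}\quad\text{for all }v\in V\text{ and all densities }p'\in W.
\end{equation}
With $J:=\nabla_v\sigma(\ov,p)$, we have
\begin{equation}\label{derivative}
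d\sigma(\ov,p)(\dot v,\dot p)=J\Big(\dot v-\int_Ty_t^0(\ox)\,\dot p(t)\,dt\Big)\quad\text{whenever }\int_T\dot p\,dt=0.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to fix $R\in\N$ and consider $\|\ox\|,\|\ov\|<R$. Apply Theorem~\ref{thm:strat} with $k=0$ to
\[
A:=\big\{(x,a)\in\gph(G+L)\;\big|\;\|x\|\le R,\ \|a\|\le R+\beta_R\big\},\qquad\phi_{(x,a)}(t):=a+y_t^0(x),
\]
and let $\pi$ be the projection onto $x$. Then $\dim C\le m$. For any continuous density $p'$, each $(x,v)\in\gph F_{p'}$ with $\|x\|,\|v\|<R$ has the form
\begin{equation}\label{represent}
(x,v)=\big(\pi c,I_{p'}(c)\big)\quad\text{with }c=\iota\Big(x,\,v-\int_Ty_t^0(x)\,p'(t)\,dt\Big).
\end{equation}

The index is zero. Discard the set $\Sigma$ of Theorem~\ref{thm:sard} and the critical values of $I_p$ on the present strata; the latter form a null set by \eqref{federer}. Let $\ov$ be a remaining value. Every point of $I_p^{-1}(\ov)$ lies in an $m$-dimensional stratum, which is open in $C$ and contained in $\iota(A)$, and $dI_p$ is invertible at that point. Let $\bar c$ correspond to $(\ox,\ov,p)$ in \eqref{represent}, and let $M$ be its stratum.

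The mapping $(c,p')\mapsto I_{p'}(c)$ is $\Cc^1$ on $M\times\Cc(T)$. Indeed, its partial derivative in $p'$ is $\psi_c$, which is norm continuous. Its partial derivative in $c$ is jointly continuous by the Banach--Steinhaus theorem. The implicit function theorem provides a $\Cc^1$ mapping $c(v,p')$ that gives, for $(v,p')$ near $(\ov,p)$, the unique solution near $\bar c$ of $I_{p'}(c)=v$. Put $\sigma(v,p'):=\pi c(v,p')$. Implicit differentiation gives \eqref{derivative} with $J=\pi\,dI_p(\bar c)^{-1}$.

Observe that $\bar c$ is the \emph{only} point of $C$ with $\pi c=\ox$ and $I_p(c)=\ov$. Any such point lies in $\iota(A)$, so it equals $\iota(\ox,a)$, and the equation $I_p(c)=\ov$ determines $a$. By the compactness of $C$, there are open neighborhoods $U,V,W$ of $\ox,\ov,p$ such that
\begin{equation}\label{unique}
\big[c\in C,\ \pi c\in U,\ p'\in W,\ v:=I_{p'}(c)\in V\big]\Longrightarrow c=c(v,p').
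\end{equation}
We take $U$ and $V$ inside the open balls of radius $R$. Then \eqref{represent} gives the inclusion `$\subset$' in \eqref{localization}.

Shrink $V$ to an open ball, and then shrink $W$, so that $\sigma(V\times W)\subset U$ and every density $p'\in W$ has two further properties. First, $F_{p'}$ is metrically regular at the points of its graph in $U\times V$; this is possible by Theorem~\ref{thm:sard}(ii). Second, $F_{p'}(\ox)\cap V\ne\emptyset$; this is possible since $\dist(\ov;F_{p'}(\ox))\le\beta_R\|p'-p\|_\infty$. The set
\[
F_{p'}(U)\cap V=\big\{v\in V\;\big|\;(\sigma(v,p'),v)\in\gph F_{p'}\big\}
\]
is then nonempty, open by metric regularity, and closed in $V$ because $\gph F_{p'}$ is closed. Hence it equals $V$, which proves \eqref{localization}. Finally, $F_p^{-1}(\ov)$ is closed and discrete, so its bounded subsets are finite.
\end{proof}

The hypothesis $s\le m$ is automatic for the usual variational structures.

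\begin{corollary}\label{cor:vs}
In \eqref{S}, let $m=q$, let $p$ be a continuous density, and let $\Phi_t(x,\cdot)$ and $G(x,\cdot)$ be conormal for all $t$ and $x$. The latter holds for finite sums of tame single-valued mappings, tame monotone mappings, subdifferentials of tame l.s.c.\ functions, and normal cones to closed tame sets. Then:
\begin{itemize}
\item[\bf(i)] For every fixed $x$, the conclusions of Theorem~{\rm\ref{thm:strong}} hold for the system in the variable $z$.
\item[\bf(ii)] For a.e.\ $(x,v)$ and every $z\in S(x,v)$, the graph of $S$ coincides around $((x,v),z)$ with the graph of a single-valued $\Cc^1$ mapping defined near $(x,v)$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:conormal}, for each $x$ the sum of $G(x,\cdot)$ and the direction space of $(t,z)\mapsto\Phi_t(x,z)$ is conormal. Its graph thus has dimension at most $q$, and Theorem~\ref{thm:strong} gives (i). It also follows that the pair \eqref{augment} has size at most $n+q$, the dimension of its range space. This gives (ii).
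\end{proof}

In particular, the corollary covers the stochastic variational inequalities $v\in\E^p_\Phi(x,z)+N(z;K)$ of \cite{mp} with such integrands, over any closed tame set $K$, convex or not. Continuity of $p$ cannot be replaced by boundedness: for $n=m=1$, the example in Theorem~\ref{thm:sharp}(i) is the quantile equation \eqref{quantile}.

\section{Applications to stochastic optimization}\label{sec:appl}

We finish with two consequences of Theorem~\ref{thm:strong}. The first concerns the stability of nonsmooth nonconvex stochastic programs, and the second concerns sampling.

\subsection{Tilt stability in stochastic programming}

Consider the problem
\begin{equation}\label{program}
\min_{x\in\R^n}\ \int_Tf_t(x)\,p(t)\,dt+\vartheta(x)-\la v,x\ra.
\end{equation}
Here $f\colon T\times\R^n\to\R$ is tame, and on each bounded subset of $\R^n$ the functions $f_t$ are bounded and Lipschitz uniformly in $t$. The function $\vartheta\colon\R^n\to\R\cup\{\infty\}$ is tame and continuous relative to its nonempty closed domain. Conditional value-at-risk objectives and two-stage programs with semialgebraic Lipschitzian recourse functions are of this form. The associated stationarity system is
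\begin{equation}\label{stationary}
v\in\int_T\co\partial f_t(x)\,p(t)\,dt+\partial\vartheta(x).
\end{equation}
Following \cite{pr}, a local minimizer $\ox$ for $v=\ov$ is \emph{tilt-stable} if the minimizer over some fixed ball around $\ox$ is unique and Lipschitzian for $v$ near $\ov$, and equals $\ox$ at $\ov$.

\begin{theorem}
Let $p$ be a continuous density. For a.e.\ $\ov$, each solution of \eqref{stationary} with $v=\ov$ is locally unique and depends on $(v,p)$ in a $\Cc^1$ way, and every local minimizer of \eqref{program} is tilt-stable.
\end{theorem}

\begin{proof}
The data of \eqref{stationary} satisfy (A1) and (A2) and are conormal, so Corollary~\ref{cor:vs}(i) gives the first assertion. By the subdifferential sum rule and \cite[Theorem~2.7.2]{clarke}, local minimizers of \eqref{program} solve \eqref{stationary}.

Let $\ox$ be a local minimizer for $\ov$, and take $U$ and $\sigma$ from \eqref{localization}. Choose $r>0$ such that $\ox$ is a minimizer over $\ox+2r\B\subset U$. Any other minimizer over $\ox+r\B$ would be a second solution of \eqref{stationary} in $U$, so there is none. By compactness and lower semicontinuity, for $v$ near $\ov$ the minimizers over $\ox+r\B$ exist and lie in the interior of this ball. They solve \eqref{stationary} and hence equal $\sigma(v,p)$.
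\end{proof}

\subsection{Sample average approximation}

Let $t_1,t_2,\ldots$ be independent samples with density $p$, and put
\[
F^\nu(x):=\frac1\nu\sum_{i=1}^\nu\Phi_{t_i}(x)+G(x).
\]
Central limit theorems for sampled generalized equations are proved in \cite{kr,ddj} for single-valued Lipschitzian or differentiable integrands, under an invertibility assumption on the true system. The next result allows set-valued integrands with jumps and needs no invertibility assumption for typical right-hand sides.

\begin{theorem}
In the setting of Theorem~{\rm\ref{thm:strong}}, the following holds for a.e.\ $\ov$ and every $\ox\in F_p^{-1}(\ov)$. If random vectors $x_\nu$ converge to $\ox$ in probability and $\dist(\ov;F^\nu(x_\nu))=o_P(\nu^{-1/2})$, then $\sqrt\nu\,(x_\nu-\ox)$ converges in distribution to the centered normal law with covariance
\[
J\,\operatorname{Cov}\big(y^0_{t_1}(\ox)\big)\,J^\top.
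\]
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:strong} and use outer probability where necessary. The sets $B_x:=\{t\mid\Phi_t(x)\not\subset y_t^0(x)+L(x)\}$ form a tame family of null sets. The tuples in $T^{n+1}$ whose entries lie in a common $B_x$ form a set of dimension at most $n+(n+1)(d-1)<(n+1)d$. Hence, almost surely, each $B_x$ contains at most $n$ samples.

Put $e(x):=\int_Ty_t^0(x)p\,dt$ and $e^\nu(x):=\nu^{-1}\sum_{i\le\nu}y^0_{t_i}(x)$. The exceptional samples contribute $O(1/\nu)$ when $\|x_\nu\|\le R$, so there are $a_\nu\in G(x_\nu)+L(x_\nu)$ with
\begin{equation}\label{expansion}
v_\nu:=e(x_\nu)+a_\nu=\ov-(e^\nu-e)(x_\nu)+o_P(\nu^{-1/2}).
\end{equation}
The components of the functions $t\mapsto y_t^0(x)$, $\|x\|\le R$, form a bounded, jointly Borel, VC-subgraph class \cite{laskowski}, and hence a Donsker class \cite{vw}. In particular, $v_\nu-\ov=O_P(\nu^{-1/2})$.

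By \eqref{unique}, with probability tending to one we have $\iota(x_\nu,a_\nu)=c(v_\nu,p)$, and thus $x_\nu=\sigma(v_\nu,p)$. Moreover, $\iota(x_\nu,a_\nu)\to\bar c$ in probability. Lemma~\ref{lem:model}(i) and boundedness then give $y^0_\cdot(x_\nu)\to y^0_\cdot(\ox)$ in $\mathrm L^2(p\,dt)$ in probability. By asymptotic equicontinuity, we may replace $(e^\nu-e)(x_\nu)$ with $(e^\nu-e)(\ox)$ in \eqref{expansion}. Therefore
\[
\sqrt\nu\,(x_\nu-\ox)=-J\sqrt\nu\,(e^\nu-e)(\ox)+o_P(1),
\]
and the classical central limit theorem completes the proof.
\end{proof}

\end{document}
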